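# Normalising First-Order Sentences into Existential Rules: Finite Universal Models Survive, Rewritability Need Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a chase engine can use a first-order ontology, the ontology has to be translated into existential rules. The usual translation names subformulas with fresh predicates, and it may destroy finite universal models. We show that this loss can always be avoided. Every first-order sentence without function symbols or constants can be translated, in polynomial time, into atomic-head existential rules that preserve conjunctive query entailment over the original predicates. The core chase terminates for these rules exactly when the sentence has finite universal model sets. This holds for each factbase over the original predicates, and also for termination on all factbases, including those with fresh predicates. In contrast, we give a first-order rewritable Horn sentence none of whose translations is first-order rewritable.

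## 1 Introduction

Existential rules extend Datalog with existential quantifiers in rule heads. They are used to answer queries over incomplete data, typically by computing a *universal model*, which is a model that maps homomorphically to all others. The algorithms that do so are the variants of the *chase*. The core chase (Deutsch, Nash, and Remmel 2008) and the equivalent chase (Rocher 2016) halt exactly when a finite universal model exists. A second route to decidability is *FO-rewritability*, where the rules are compiled into the query.

Rules are commonly put in a normal form first. Carral et al. (2022) showed that this step can affect termination. The standard, *one-way*, decomposition into atomic heads names each head $H$ with a fresh atom $X$ and adds $X\to H$. It may destroy finite universal models. Their *two-way* decomposition repairs this by also adding $H\to X$. They leave as future work the normalisation that comes one step earlier, from first-order formulas to rules. We ask whether that step can preserve finite universal models too. The two-way repair is not available for it.

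**Example 1.** The following nested rule adapts an example of Carral et al. (2022):
$$P(x,y)\to\exists z.\,P(y,z)\wedge P(z,y)\wedge\forall w.\big(A(w)\to E(w,y,z)\wedge E(w,z,y)\big).$$
Every factbase has a finite universal model, since $y$ serves as the witness for $z$. If we name the universal subformula $X(y,z)$, the resulting rules generate an infinite acyclic $X$-path from $P(a,b)$, and no finite universal model remains. The converse implication $\forall w.(\dots)\to X(y,z)$ is not an existential rule.

This example can be repaired by hand, by making $X$ symmetric. A general procedure must work without knowing why finite universal models exist, and it must handle negation, disjunction and equality.

Earlier translations do not achieve this. Skolem's translation into coherent logic (see Dyckhoff and Negri 2015) names subformulas and keeps disjunction. Zhang, Zhang, and You (2016) express all recursively enumerable ontologies by disjunctive dependencies, and Zhang (2021) removes disjunction while preserving conjunctive queries. These results use disjoint data and query predicates, and the rules of the latter generate an infinite chain on every input. Bourgaux et al. (2021) obtain termination, even of the restricted chase, but their rules express one fixed Boolean query and are built from a decision procedure for it. Here a single rule set must preserve all conjunctive queries, and the facts it derives use the same predicates as its input.

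**Contributions.** We give a polynomial-time normalisation of relational, constant-free sentences into atomic-head rules. It exactly preserves the existence of finite universal model sets (Theorem 12). It first removes negation and quantifier nesting (Section 3), then disjunction and equality (Section 4), and ends with the two-way decomposition (Section 5). The result concerns the core and equivalent chases only.

The other good properties of the two-way decomposition do not carry over to sentences, whatever the procedure (Section 6 and Table 1). Moreover, no computable procedure finds a terminating normalisation whenever one exists.

| Can a normalisation always… | Rules to atomic heads (Carral et al. 2022) | Sentences to rules |
|---|---|---|
| preserve finite universal models? | yes | yes (Theorem 12) |
| be universal-conservative? | yes | no (Theorem 13) |
| preserve FO-rewritability? | yes | no (Theorem 14) |

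*Table 1: The two normalisation steps compared.*

The construction draws on three known ideas:

- approximating models by finite chains, as in Kripke's notion of fulfilment (see Putnam 2000);
- representing finite sets with rules (Krötzsch, Marx, and Rudolph 2019; Carral et al. 2019);
- Boolean products of structures (Burris and Werner 1979).

Theorem 14 is a short application of a theorem of Larroque, Ostropolski-Nalewaja, and Thomazo (2026).

## 2 Preliminaries

**First-Order Logic.** Sentences and rules contain neither function symbols nor constants. Sentences may use equality. We write $\Sigma$ for the set of predicates of the sentence under consideration.

An *(existential) rule* is a universally closed formula $B[\vec x,\vec y]\to\exists\vec z.\,H[\vec x,\vec z]$, where $B$ and $H$ are conjunctions of atoms without equality. It is *atomic-head* if $H$ is one atom. Rule sets are finite. We allow empty bodies; on non-empty factbases, such a rule can be replaced by one rule per predicate, with a one-atom body.

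A *factbase*, or a *Boolean conjunctive query* (BCQ), is an existentially closed, possibly empty, conjunction of atoms that may contain constants. An *extended factbase* may also contain equalities. A *knowledge base* (KB) $\langle\varphi,F\rangle$ pairs a sentence, or a finite set of sentences, with a possibly extended factbase. Queries posed to it use only constants of $F$.

We use the standard semantics, with non-empty domains and no unique name assumption, and we view a structure as a domain with a set of atoms. Models of a KB interpret its constants, and homomorphisms preserve them. For rule sets, this yields the usual notions of entailment and universal model.

**Finite Universal Models.** A model of a KB is *universal* if it maps homomorphically to every model. With disjunction, one needs the universal model sets of Deutsch, Nash, and Remmel (2008).

**Definition 1.** A KB is *finitary* if it has a *finite universal model set*: a finite set of finite models such that every model receives a homomorphism from one of them. A sentence $\varphi$ is *finitary* if $\langle\varphi,F\rangle$ is finitary for every factbase $F$ over $\Sigma$.

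Equivalently, a KB is finitary if there is a *bound* $b$ such that every model receives a homomorphism from a model with at most $b$ elements. A KB that has a universal model is finitary iff it has a finite one.

The class $CT^{\mathbb E}_{\forall\forall}$ contains the rule sets for which the equivalent chase, or the core chase, terminates on all factbases. Thus $\mathcal R\in CT^{\mathbb E}_{\forall\forall}$ iff every KB $\langle\mathcal R,F\rangle$ has a finite universal model.

A sentence or rule set $\varphi$ is *FO-rewritable* if every BCQ $Q$ has a finite set of BCQs such that, for all $F$, we have $\langle\varphi,F\rangle\models Q$ iff $F$ entails one of them.

**Normalisation Procedures.**

**Definition 2.** A rule set $\mathcal R$ is a *normalisation* of $\varphi$ if, for all factbases $F$ and BCQs $Q$ over $\Sigma$, we have $\langle\varphi,F\rangle\models Q$ iff $\langle\mathcal R,F\rangle\models Q$.

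A normalisation may use fresh predicates. Its membership in $CT^{\mathbb E}_{\forall\forall}$ and its FO-rewritability refer to factbases and queries over all of its predicates.

## 3 Coherent Decomposition

A formula is *positive* if it is built from atoms, equalities, $\top$ and $\bot$ using $\wedge$, $\vee$ and $\exists$. Positive formulas are preserved by homomorphisms. A *coherent rule* is the universal closure of an implication between positive formulas. In this section we translate a sentence $\varphi$ into coherent rules.

We start from a Skolem normal form
$$\varphi^+=\forall v_1\dots v_k\,\exists v_{k+1}\dots v_m.\,\theta .$$
Here $k\ge1$, and $\theta$ is a quantifier-free formula in negation normal form over some $\Sigma^+\supseteq\Sigma$. A structure satisfies $\varphi$ iff it has an expansion satisfying $\varphi^+$. One computes $\varphi^+$ in polynomial time by defining a predicate for each subformula.

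Asserting $\varphi^+$ would attach too much information to witnesses, as in Example 1. Our rules only ask for *approximations*: chains $L_1\subseteq\dots\subseteq L_n$ in which the tuples of each level find their witnesses in the next. Approximations are built on a linearly ordered set of *indices*, which serve both as their elements and as their levels.

With infinitely many indices, there are approximations of every depth, and compactness yields a model of $\varphi$. With finitely many, two levels coincide, which yields a small model. Conversely, a finite model of $\varphi$ supplies approximations of all depths, so the rules do not force new indices forever.

**Indices and Sets.** Elements will store sets of atoms over a signature $\Gamma$. It consists of:

- the *request predicates* $\mathsf{Elt}/1$, $\mathsf{Tick}/1$, $\mathsf{Val}/2$, and a copy $\mathsf{Req}_P$ of each $P\in\Sigma$;
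- $\mathsf{Map}/2$, $\mathsf{Node}/3$, and the predicates of $\Sigma^+$.

For each $A\in\Gamma$ we take two fresh predicates, whose atoms we write $A(\vec x)\in S$ and $\mathsf{Add}(S,A(\vec x),S')$. The *content* of an element $S$ is the set of $\Gamma$-atoms $a$ with $a\in S$. We also use $\mathsf{Empty}$, $<$, $\mathsf{Idx}$ (indices) and $\mathsf{Ur}$ (*urelements*). The positive formula $\mathsf{Act}(x)$ says that $x$ is *active*, meaning that it occurs in a $\Sigma$-atom.

Below, $a$ and $b$ range over $\Gamma$-atoms with distinct variables. The formula $b=a$ equates their arguments if their predicates agree, and is $\bot$ otherwise.

$$\top\to\exists i.\,\mathsf{Idx}(i),\quad\text{and rules stating that $<$ is a strict linear order on }\mathsf{Idx}\tag{1}$$
$$\mathsf{Idx}(x)\vee\mathsf{Act}(x)\to\mathsf{Ur}(x)\tag{2}$$
$$\mathsf{Empty}(S)\wedge a\in S\to\bot\tag{3}$$
$$\begin{gathered}\mathsf{Add}(S,a,S')\to a\in S',\qquad \mathsf{Add}(S,a,S')\wedge b\in S\to b\in S',\\ \mathsf{Add}(S,a,S')\wedge b\in S'\to b=a\vee b\in S\end{gathered}\tag{4}$$
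$$\top\to\exists S.\,\mathsf{Empty}(S)\tag{5}$$
$$\textstyle\bigwedge_l\mathsf{Ur}(x_l)\to\exists S'.\,\mathsf{Add}(S,A(\vec x),S')\tag{6}$$
$$a\in S\to\mathsf{Add}(S,a,S)\tag{7}$$

An element is *standard* if it is reachable from an $\mathsf{Empty}$ element by a finite path of $\mathsf{Add}$-atoms. By (3) and (4), its content is the finite set of labels of that path. By (5) and (6), every finite set of $\Gamma$-atoms over urelements is the content of a standard element.

**Requests and Answers.** We write $(\forall A(\vec x)\in S)\,\psi$ for $\forall\vec x.(A(\vec x)\in S\to\psi)$. We abbreviate $i<j\vee j<i$ by $i\mathbin{\#}j$, and $i<j\vee i=j$ by $i\le j$. For a binary $A$, let
$$\mathsf{Fun}_A(S)=(\forall A(j,x)\in S)(\forall A(j',x')\in S)\,(j\mathbin{\#}j'\vee x=x').$$

We define two pairs of formulas. In each, $\alpha_r(D)$ says that $D$ is a request, and $\beta_r(D,S)$ says that $S$ answers it. The first pair ensures that there are enough indices to name any finite set of active elements:
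$$\begin{aligned}\alpha_1(D)&=(\forall\mathsf{Elt}(x)\in D)\,\mathsf{Act}(x),\\ \beta_1(D,S)&=\mathsf{Fun}_{\mathsf{Map}}(S)\wedge(\forall\mathsf{Elt}(x)\in D)\,\exists j.\big(\mathsf{Idx}(j)\wedge\mathsf{Map}(j,x)\in S\big).\end{aligned}$$

A request of the second kind lists some true facts, written with such names, and some levels:
$$\begin{aligned}\alpha_2(D)={}&\mathsf{Fun}_{\mathsf{Val}}(D)\wedge(\forall\mathsf{Val}(j,x)\in D)\big(\mathsf{Idx}(j)\wedge\mathsf{Act}(x)\big)\wedge(\forall\mathsf{Tick}(t)\in D)\,\mathsf{Idx}(t)\\&\wedge\textstyle\bigwedge_{P\in\Sigma}(\forall\mathsf{Req}_P(\vec j)\in D)\,\exists\vec x.\big(P(\vec x)\wedge\bigwedge_l\mathsf{Val}(j_l,x_l)\in D\big).\end{aligned}$$

Its answer is an approximation that contains these facts. The atom $\mathsf{Node}(s,i,x)$ means that $i$ belongs to level $s$ and stands for $x$. The formula $\beta_2(D,S)$ is the conjunction of:

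- **(a)** $\mathsf{Fun}_{\mathsf{Map}}(S)$;
- **(b)** $(\forall\mathsf{Node}(s,i,x)\in S)\big[(\exists u.\,u<i)\wedge(\forall\mathsf{Node}(s',i',x')\in S)(i\mathbin{\#}i'\vee x=x')\big]$;
- **(c)** $\exists i,x.\,(\forall\mathsf{Tick}(t)\in D)\ \mathsf{Node}(t,i,x)\in S$;
- **(d)** $(\forall\mathsf{Val}(j,x)\in D)\,\exists i.\big[\mathsf{Map}(j,i)\in S\wedge(\forall\mathsf{Tick}(t)\in D)\ \mathsf{Node}(t,i,x)\in S\big]$;
- **(e)** $(\forall\mathsf{Req}_P(\vec j)\in D)\,\exists\vec i.\big[P(\vec i)\in S\wedge\bigwedge_l\mathsf{Map}(j_l,i_l)\in S\big]$, for each $P\in\Sigma$;
- **(f)** $(\forall\mathsf{Tick}(t)\in D)(\forall\mathsf{Node}(s_1,i_1,x_1)\in S)\cdots(\forall\mathsf{Node}(s_k,i_k,x_k)\in S)\,\eta$.

In (f), the formula $\eta$ is
$$\bigvee_{l\le k}t\le s_l\ \vee\ \Big(\bigwedge_{l\le k}s_l<t\ \wedge\ \exists i_{k+1},x_{k+1},\dots,i_m,x_m.\big(\theta^*\wedge\bigwedge_{l>k}\mathsf{Node}(t,i_l,x_l)\in S\big)\Big).$$

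To obtain $\theta^*$, replace the literals of $\theta$ as follows. Here $\vec i$ and $\vec x$ carry the same subscripts as $\vec v$.

| Literal | Replacement |
|---|---|
| $P(\vec v)$ with $P\in\Sigma$ | $(P(\vec i)\in S)\wedge P(\vec x)$ |
| $P(\vec v)$ with $P\in\Sigma^+\setminus\Sigma$ | $P(\vec i)\in S$ |
| $\neg P(v_{l_1},\dots,v_{l_q})$ | $(\forall P(\vec j)\in S)\bigvee_{p\le q}j_p\mathbin{\#}i_{l_p}$ |
| $v_l=v_{l'}$ | $i_l=i_{l'}$ |
| $v_l\neq v_{l'}$ | $i_l\mathbin{\#}i_{l'}$ |

**Removing Bounded Quantifiers.** Consider an occurrence $\chi=(\forall A(\vec x)\in Z)\,\psi$ in some $\alpha_r$ or $\beta_r$, where $Z$ is $D$ or $S$. Let $\vec y$ list the variable $D$ and the free variables of $\psi$ outside $\vec x$. We introduce a fresh predicate $X_\chi(W,\vec y)$, whose intended meaning is $(\forall A(\vec x)\in W)\,\psi$. Its atoms are called *$\alpha$-flags* or *$\beta$-flags*, according to where $\chi$ occurs.

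For a subformula $\psi$, the positive formula $\psi^\circ$ results from replacing each outermost occurrence $\chi$ by $X_\chi(Z,\vec y)$. The remaining rules are:

$$\mathsf{Empty}(W)\to X_\chi(W,\vec y)\tag{8}$$
$$X_\chi(W,\vec y)\wedge\mathsf{Add}(W,A(\vec x),W')\wedge\psi^\circ\to X_\chi(W',\vec y)\tag{9}$$
$$X_\chi(W,\vec y)\wedge\mathsf{Add}(W,B(\vec z),W')\to X_\chi(W',\vec y)\qquad(B\in\Gamma\setminus\{A\})\tag{10}$$
$$X_\chi(W,\vec y)\wedge A(\vec x)\in W\to\psi^\circ\qquad(\text{for $\beta$-flags only})\tag{11}$$
$$\alpha_r^\circ(D)\to\exists S.\,\beta_r^\circ(D,S)\qquad(r=1,2)\tag{12}$$

**Definition 3.** The *coherent decomposition* $\mathit{cd}(\varphi)$ consists of rules (1)–(12).

It is computable in polynomial time.

**Lemma 4.** *In a structure satisfying (1)–(11), $\beta_r^\circ(D,S)$ implies $\beta_r(D,S)$. If $D$ and $S$ are standard, then $\alpha_r(D)$ implies $\alpha_r^\circ(D)$, and $\beta_r(D,S)$ implies $\beta_r^\circ(D,S)$.*

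*Proof.* By induction on subformulas. For a bounded quantifier, the first claim uses (11). For the second, follow an $\mathsf{Add}$-path from an $\mathsf{Empty}$ element to the range of the quantifier, applying (8)–(10). ∎

The next two lemmas relate the models of $\varphi$ and of $\mathit{cd}(\varphi)$. Full proofs for the rest of this section are in Appendix A.

**Lemma 5.** *Let $N$ be a model of $\langle\mathit{cd}(\varphi),F\rangle$, where $F$ is a factbase over $\Sigma$. There is a model $M$ of $\langle\varphi,F\rangle$ such that every finite structure that maps to $M$ also maps to $N$. If $N$ has a finite number $n$ of indices, then $M$ can be chosen with fewer than $n$ elements.*

**Lemma 6.** *Let $K$ be a structure satisfying (1)–(4) and (11). Let $M$ be a model of $\varphi$ that consists of urelements of $K$ and has the same $\Sigma$-atoms as $K$. Suppose there is an injection $\iota$ from $M$ into the non-minimal indices of $K$. Then $K$ has an extension $K^+$ such that:*

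1. *$K^+$ has the same $\Sigma$-atoms as $K$ and, if $K$ is finite, its size is bounded by a function of the size of $K$;*
2. *every homomorphism from $K$ to a model of $\mathit{cd}(\varphi)$ extends to $K^+$;*
3. *$K^+$ satisfies (1)–(11), and it satisfies (12) for every $D$ that occurs in no $\alpha$-flag of $K$.*

A factbase with fresh predicates may contain arbitrary flags, and so may claim that some elements are requests or answers. Such claims can be satisfied within bounded size, because (f) only asks for witnesses at strictly higher levels and never creates a level.

**Lemma 7.** *For every extended factbase $F$ there is a number $b$ with the following property. Let $g$ be a homomorphism from $F$ to a model $N$ of $\mathit{cd}(\varphi)$. Then at most $b$ elements of $N$, with some of their atoms, form a structure $J$ such that:*

1. *$g$ maps $F$ to $J$, and all $\alpha$-flags of $J$ are in $g(F)$;*
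2. *$J$ satisfies (1)–(4) and (11);*
3. *for each term $t$ of $F$ and each $r$, if $\exists S.\,\beta_r^\circ(g(t),S)$ holds in $N$, then it holds in $J$.*

**Theorem 8.** *Let $F$ be a factbase over $\Sigma$.*

1. *$\langle\varphi,F\rangle$ and $\langle\mathit{cd}(\varphi),F\rangle$ entail the same BCQs over $\Sigma$.*
2. *$\langle\varphi,F\rangle$ is finitary iff $\langle\mathit{cd}(\varphi),F\rangle$ is.*
3. *If $\varphi$ is finitary, then $\langle\mathit{cd}(\varphi),F'\rangle$ is finitary for every extended factbase $F'$ over the predicates of $\mathit{cd}(\varphi)$.*

*Sketch.* For item 3, take a model $N$ and extract $J$ by Lemma 7. By Lemma 5, the $\Sigma$-atoms of $J$ extend to a small model of $\varphi$ that maps to $N$. Attach this model to $J$, add enough indices, and apply Lemma 6. ∎

## 4 Boolean Decomposition

Let $\mathcal T$ be a finite set of coherent rules over a signature $\Delta\supseteq\Sigma$. We assume that it contains the equality axioms for $\Delta$ (reflexivity, symmetry, transitivity and substitution), which does not change its models.

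A BCQ holds in all members of a family of structures iff it holds in their product. We therefore axiomatise products of models of $\mathcal T$. There are two sorts: *objects* stand for elements of the product, and *conditions* stand for sets of factors.

We use the predicates of $\Sigma$ on objects, the sort predicates $\mathsf{Obj}$ and $\mathsf{Cond}$, and the *Boolean predicates* $\approx$, $\mathsf{Zero}$, $\mathsf{One}$, $\mathsf{Meet}$, $\mathsf{Join}$ and $\mathsf{Compl}$ on conditions. For each $P\in\Delta\cup\{=\}$, a fresh predicate relates a condition $p$ to objects $\vec x$. We write it $p\Vdash P(\vec x)$, read "$p$ forces $P(\vec x)$". The notation extends to positive formulas:

$$\begin{aligned}
p\Vdash\top&:=\mathsf{Cond}(p), & p\Vdash\psi\wedge\psi'&:=(p\Vdash\psi)\wedge(p\Vdash\psi'),\\
p\Vdash\bot&:=\mathsf{Zero}(p), & p\Vdash\exists x.\psi&:=\exists x.\,\mathsf{Obj}(x)\wedge(p\Vdash\psi),
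\end{aligned}$$
$$p\Vdash\psi\vee\psi':=\exists q,q'.\,\mathsf{Join}(q,q',p)\wedge(q\Vdash\psi)\wedge(q'\Vdash\psi').$$

Thus $p\Vdash\psi$ is an existentially quantified conjunction of atoms, of size linear in $\psi$.

**Definition 9.** The *Boolean decomposition* $\mathit{bd}(\mathcal T)$ consists of the following existential rules. Each body implicitly contains the sort atom of every universal variable.

- **(B1)** Every atom implies the sort atoms of its arguments.
- **(B2)** The relation $\approx$ is an equivalence on conditions. The other Boolean predicates are $\approx$-invariant, and they are the graphs of the operations of a possibly trivial Boolean algebra on the quotient.
- **(B3)** For $P\in\Sigma$: $\mathsf{One}(p)\wedge P(\vec x)\to p\Vdash P(\vec x)$ and $\mathsf{One}(p)\wedge(p\Vdash P(\vec x))\to P(\vec x)$.
- **(B4)** For $P\in\Delta\cup\{=\}$: $\mathsf{Zero}(p)\to p\Vdash P(\vec x)$ and
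$$(p\Vdash P(\vec x))\wedge(q\Vdash P(\vec x))\wedge\mathsf{Join}(p,q,s)\wedge\mathsf{Meet}(r,s,r)\to r\Vdash P(\vec x).$$
- **(B5)** $\to\exists x.\,\mathsf{Obj}(x)$ and $\mathsf{Compl}(p,q)\to\exists z.\,(p\Vdash z=x)\wedge(q\Vdash z=y)$.
- **(B6)** $(p\Vdash\psi)\to(p\Vdash\psi')$ for each rule $\psi\to\psi'$ of $\mathcal T$.

Item (B2) is a fixed finite rule set. Totality of the operations takes existential rules. Invariance, functionality and the equations of Boolean algebras take Datalog rules, with $\approx$ in place of equality. Item (B4) says that the conditions forcing an atom form an ideal.

The *product* of a family $(M_\omega)_{\omega\in\Omega}$ of $\Delta$-structures has the subsets of $\Omega$ as conditions and the elements of $\prod_\omega M_\omega$ as objects. The Boolean predicates have their set-theoretic meaning. A condition $Y$ forces $P(\vec a)$ iff $M_\omega\models P(\vec a(\omega))$ for all $\omega\in Y$. A $\Sigma$-atom holds iff $\Omega$ forces it.

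Conversely, let $N$ be a model of $\mathit{bd}(\mathcal T)$ and $\mathfrak u$ an ultrafilter of its Boolean algebra. Declare an atom over the objects of $N$ true if some $p\in\mathfrak u$ forces it. The *stalk* $N_{\mathfrak u}$ is the quotient of this structure by the equalities declared true.

**Lemma 10.** *Products of models of $\mathcal T$ are models of $\mathit{bd}(\mathcal T)$. Stalks of models of $\mathit{bd}(\mathcal T)$ are models of $\mathcal T$, and a positive formula holds in $N_{\mathfrak u}$ iff some $p\in\mathfrak u$ forces it.*

**Theorem 11.** *Let $F$ be a factbase over $\Sigma$.*

1. *$\langle\mathcal T,F\rangle$ and $\langle\mathit{bd}(\mathcal T),F\rangle$ entail the same BCQs over $\Sigma$.*
2. *$\langle\mathcal T,F\rangle$ is finitary iff $\langle\mathit{bd}(\mathcal T),F\rangle$ has a finite universal model.*
3. *If $\langle\mathcal T,F'\rangle$ is finitary for every extended factbase $F'$ over $\Delta$, then $\mathit{bd}(\mathcal T)\in CT^{\mathbb E}_{\forall\forall}$.*

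*Sketch.* The finite universal model is the product of a finite universal model set. Every stalk of a model $N$ receives a homomorphism from some factor. Since the factor is finite, a single condition forces this homomorphism. Finitely many such conditions cover $1$, and (B5) glues the homomorphisms together. Full proofs are in Appendix B. ∎

## 5 Normalisation into Atomic-Head Rules

The two-way decomposition $\mathit{2ad}(\mathcal R)$ of Carral et al. (2022) replaces each rule $R=B\to\exists\vec z.\,H[\vec x,\vec z]$ by the rules $B\to\exists\vec z.\,X_R(\vec x,\vec z)$ and $H\to X_R(\vec x,\vec z)$, and a rule $X_R(\vec x,\vec z)\to a$ for each atom $a$ of $H$. We set
$$\mathit{norm}(\varphi)=\mathit{2ad}(\mathit{bd}(\mathit{cd}(\varphi))).$$

**Theorem 12.** *For every first-order sentence $\varphi$ without function symbols or constants, $\mathit{norm}(\varphi)$ is a set of atomic-head rules, computable in polynomial time, such that:*

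1. *$\mathit{norm}(\varphi)$ is a normalisation of $\varphi$;*
2. *for every factbase $F$ over $\Sigma$, the KB $\langle\mathit{norm}(\varphi),F\rangle$ has a finite universal model iff $\langle\varphi,F\rangle$ is finitary;*
3. *$\mathit{norm}(\varphi)\in CT^{\mathbb E}_{\forall\forall}$ iff $\varphi$ is finitary.*

*Proof.* All three steps take polynomial time. For $\mathit{bd}(\mathit{cd}(\varphi))$, the claims follow from Theorems 8 and 11; the "only if" of item 3 follows from item 2.

The models of $\mathit{2ad}(\mathcal R)$ are the models of $\mathcal R$ with each $X_R$ interpreted as the head of $R$. Homomorphisms preserve these heads, and an $X_R$-atom in a factbase can be replaced by the corresponding head. Hence $\mathit{2ad}$ changes neither entailment nor the existence of finite universal models (compare Carral et al. 2022, Proposition 33 and Theorem 38). ∎

## 6 No Normalisation with Stronger Guarantees

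Carral et al. (2022) obtain termination from a stronger property, which we transpose to sentences. A rule set $\mathcal R$ is a *universal-conservative extension* of $\varphi$ if, for every factbase $F$ over $\Sigma$:

- the $\Sigma$-reduct of every universal model of $\langle\mathcal R,F\rangle$ is a universal model of $\langle\varphi,F\rangle$;
- every universal model of $\langle\varphi,F\rangle$ expands, on the same domain, to a universal model of $\langle\mathcal R,F\rangle$.

Our procedure enlarges the domain. This cannot be avoided, even for very simple sentences.

**Theorem 13.** *The Horn sentence $\varphi=\exists z\forall x.(A(x)\to E(x,z))$ has a finite universal model on every factbase, but no rule set is a universal-conservative extension of it.*

*Proof.* A finite universal model is obtained by adding one element $z$, with $E(t,z)$ for each fact $A(t)$.

Suppose that $\mathcal R$ is a universal-conservative extension whose bodies have at most $v$ variables. Let $n=v+3$ and
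$$F=\{A(a_i),\,E(a_i,c_j)\mid 1\le i,j\le n,\ i\ne j\},$$
where all terms are constants. Let $F_i$ result from $F$ by deleting the atoms that contain $a_i$. Then $F_i$ satisfies $\varphi$ with $z=c_i$, so it is its own universal model. It therefore expands to a universal model $F_i^*$ of $\langle\mathcal R,F_i\rangle$ on the same domain.

We claim that $N=\bigcup_iF_i^*$ satisfies $\mathcal R$. Consider a match of a rule body in $N$, and choose two distinct subscripts $j,l$ that do not occur in it. Let $h$ send $a_j$ to $a_l$ and $c_l$ to $c_j$, and fix all other constants. For every $i$ we have $h(F_i)\subseteq F_j$. By universality of $F_i^*$, it follows that $h(F_i^*)\subseteq F_j^*$. As $h$ fixes the match, the match lies in $F_j^*$, where the head is satisfied.

So $N$ is a model of $\langle\mathcal R,F\rangle$ whose $\Sigma$-atoms are those of $F$. It falsifies $\exists z.\bigwedge_iE(a_i,z)$. This BCQ is entailed by $\langle\varphi,F\rangle$, and hence by $\langle\mathcal R,F\rangle$, a contradiction. ∎

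Under any normalisation, a rewritable query over $\Sigma$ stays rewritable on factbases over $\Sigma$. The rule set itself, however, may have to lose FO-rewritability. We use Theorem 1 of Larroque, Ostropolski-Nalewaja, and Thomazo (2026): *if the chase of an FO-rewritable rule set on a factbase contains arbitrarily large tournaments for a binary predicate $E$, then it satisfies $\exists x.\,E(x,x)$.*

**Theorem 14.** *There is an FO-rewritable Horn sentence that has no FO-rewritable normalisation.*

*Proof.* Let $\varphi$ be
$$\begin{aligned}\exists r.\big[\,&\exists x.\,C(r,x)\ \wedge\ \forall x.\big(C(r,x)\to\exists y.\,C(r,y)\wedge E(x,y)\big)\\&\wedge\ \forall x,y,z.\big(C(r,x)\wedge C(r,y)\wedge C(r,z)\wedge E(x,y)\wedge E(y,z)\to E(x,z)\big)\big].\end{aligned}$$
The structure $O=\{C(r,i),E(i,j)\mid i,j\in\mathbb N,\ i<j\}$ maps to every model of $\varphi$. The disjoint union of $O$ and a factbase $F$ satisfies $\varphi$, so it is a universal model of $\langle\varphi,F\rangle$. Hence a BCQ is rewritten by deleting its constant-free connected components that map to $O$.

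On the factbase $\{C(a,b)\}$, every normalisation of $\varphi$ entails all finite transitive $E$-tournaments and does not entail $\exists x.\,E(x,x)$. By the cited theorem, it is not FO-rewritable. ∎

Finally, Theorem 12 preserves termination but never gains it. No algorithm can gain it in every case where this is possible.

**Theorem 15.** *No computable function $f$ maps every sentence $\varphi$ to a normalisation of $\varphi$ in such a way that $f(\varphi)\in CT^{\mathbb E}_{\forall\forall}$ whenever $\varphi$ has some normalisation in $CT^{\mathbb E}_{\forall\forall}$.*

*Proof.* Let $\psi$ be a sentence without nullary predicates. Take a fresh nullary $G$ and a fresh binary $C$, and let
$$\varphi=G\vee\exists r.\big(\exists x.\,C(r,x)\wedge\psi^r\big),$$
where $\psi^r$ is $\psi$ relativised to $\{x\mid C(r,x)\}$.

If $\psi$ is unsatisfiable, then $\{\to G\}$ is a normalisation of $\varphi$. Otherwise, every $F$ extends to a model of $\varphi$ in two ways: by adding $G$, or by adding a disjoint model of $\psi$ together with a suitable $r$. A BCQ true in both is entailed by $F$, so the empty rule set is a normalisation.

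In both cases $f(\varphi)\in CT^{\mathbb E}_{\forall\forall}$. Running the core chase on $\langle f(\varphi),\{C(a,a)\}\rangle$ and looking for $G$ would then decide whether $\psi$ is satisfiable, which is impossible. ∎

## 7 Conclusion

Relational, constant-free first-order sentences can be normalised into atomic-head existential rules without losing finite universal models, and finite universal model sets become single models. FO-rewritability, which all the rule decompositions of Carral et al. (2022) preserve, cannot always be kept.

Our rules are small, but the universal models we construct are much larger than those of the input sentence, and we claim nothing about the restricted chase. It remains open how much of this growth is necessary, and which fragments, such as Horn description logics, admit lighter procedures.

## A Proofs of Section 3

### Proof of Lemma 5

Fix a homomorphism $g$ from $F$ to $N$, and let $Y$ be the set of images of the terms of $F$. These elements are active. A standard element with content $\{\mathsf{Elt}(x)\mid x\in Y\}$ satisfies $\alpha_1$. By Lemma 4 and (12), it has an answer satisfying $\beta_1$. This answer provides indices $j_x$ for $x\in Y$, which are pairwise distinct by $\mathsf{Fun}_{\mathsf{Map}}$.

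Let $t_1<\dots<t_n$ be indices, with $n\ge1$. Take a standard $D$ whose content consists of:

- $\mathsf{Tick}(t_p)$ for $p\le n$;
- $\mathsf{Val}(j_x,x)$ for $x\in Y$;
- $\mathsf{Req}_P(j_{x_1},\dots,j_{x_q})$ for $P(x_1,\dots,x_q)\in g(F)$.

Then $\alpha_2(D)$ holds, so $\beta_2(D,S)$ holds for some $S$, again by Lemma 4 and (12).

We define a $\Sigma^+$-structure $M_n$. Its elements are the $i$ such that $\mathsf{Node}(s,i,x)\in S$ for some $s$ and $x$. By (b), they are non-minimal indices, and $i$ determines $x$; we write $x=\mathit{val}(i)$. An atom $P(\vec i)$ holds in $M_n$ iff $P(\vec i)\in S$ and, in case $P\in\Sigma$, $N\models P(\mathit{val}(\vec i))$. Let $L_p$ be the set of $i$ with $\mathsf{Node}(s,i,x)\in S$ for some $s\le t_p$. Then:

1. By definition, $\mathit{val}$ is a homomorphism from the $\Sigma$-reduct of $M_n$ to $N$.
2. We have $L_1\subseteq\dots\subseteq L_n$, and $L_1\neq\emptyset$ by (c).
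3. By (a) and (d), each $x\in Y$ has a unique $e(x)$ with $\mathsf{Map}(j_x,e(x))\in S$. Moreover, $e(x)\in L_1$ and $\mathit{val}(e(x))=x$. By (e), $e\circ g$ is a homomorphism from $F$ to $M_n$. We interpret the constants accordingly, so $\mathit{val}$ preserves them.
4. For $p<n$, every $k$-tuple over $L_p$ extends to an $m$-tuple over $L_{p+1}$ that satisfies $\theta$ in $M_n$. Indeed, apply (f) with $t=t_{p+1}$. The disjuncts $t\le s_l$ are false, so we obtain nodes satisfying $\theta^*$. The replacement of each literal implies that literal in $M_n$, because $\#$ is irreflexive.

Suppose that $N$ has exactly $n$ indices, and use all of them as $t_1,\dots,t_n$. The $n$ non-empty nested sets $L_p$ lie in a set of size $n-1$, so $L_p=L_{p+1}$ for some $p<n$. The substructure induced on $L_p$ satisfies $\varphi^+$ and $F$, and it maps to $N$. Its $\Sigma$-reduct is the required $M$.

Suppose now that $N$ has infinitely many indices. Consider the theory, with unary predicates $L_1,L_2,\dots$, which states that:

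- the $L_p$ are non-empty and increasing;
- $L_1$ contains the constants and an image of $F$;
- the extension property of item 4 holds for every $p$;
- $U$ has no homomorphism into the structure, for each finite $\Sigma$-structure $U$ (with the constants of $F$) that does not map to $N$.

Every finite part of this theory holds in some $M_n$, so the theory has a model by compactness. The substructure induced on $\bigcup_pL_p$ satisfies $\varphi^+$ and $F$. It also satisfies the last group of sentences, which are universal. Its $\Sigma$-reduct is the required $M$. ∎

### Proof of Lemma 6

Add to $K$ a new element $e$ with $\mathsf{Empty}(e)$. Let $W$ be $e$ or an element of $K$. Let $a_1,\dots,a_n$, with $n\ge1$, be distinct $\Gamma$-atoms over the urelements of $K$ that are not in the content of $W$. For each such choice, add a new element $Wa_1\dots a_n$, whose content is that of $W$ together with $a_1,\dots,a_n$. Also add the atom $\mathsf{Add}(Wa_1\dots a_{n-1},a_n,Wa_1\dots a_n)$.

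Let $K^+$ be the closure of the result under (7)–(10). The closure adds only $\mathsf{Add}$-loops and flags. The $\Sigma$-atoms, indices and urelements are those of $K$, and the contents of elements of $K$ are unchanged. Item 1 follows.

For item 2, map $e$ using (5) and the other new elements, one after another, using (6). Contents are preserved by (4). The remaining atoms are derived by rules with positive bodies that hold in the target, so they are preserved too.

We turn to item 3. Rules (1)–(10) hold by construction. In particular, the witness for (6) is $S$ itself if $A(\vec x)$ is in the content of $S$, and a new element otherwise.

*Rule (11).* It holds for the flags of $K$, because their contents are unchanged and $\psi^\circ$ is positive. For the other flags, we use induction on their derivation. In case (8), the content of $W$ is empty. In cases (9) and (10), the content of $W'$ is that of $W$ together with the label of the $\mathsf{Add}$-atom. If this label is an $A$-atom, then $\psi^\circ$ holds for it by the body of (9).

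*Rule (12).* Let $D$ occur in no $\alpha$-flag of $K$. Then every $\alpha$-flag of $K^+$ with parameter $D$ is derived by (8)–(10), and only from flags with the same parameter. By induction on the derivation, for each such flag $X_\chi(W,\vec y)$, the element $W$ is standard and $(\forall A(\vec x)\in W)\,\psi$ holds.

Now suppose that $\alpha_r^\circ(D)$ holds. This formula is a non-empty conjunction of such flags with $W=D$. Hence $D$ is standard, its content is finite, and $\alpha_r(D)$ holds. By Lemma 4, it suffices to find a standard $S$ satisfying $\beta_r(D,S)$. Note that all active elements belong to $M$.

For $r=1$, take a standard $S$ with content $\{\mathsf{Map}(\iota(x),x)\mid\mathsf{Elt}(x)\in D\}$.

For $r=2$, let $t_1<\dots<t_n$, with $n\ge0$, be the indices $t$ with $\mathsf{Tick}(t)\in D$. Expand $M$ to a model $M'$ of $\varphi^+$. Choose finite non-empty subsets $L_1\subseteq\dots\subseteq L_{n+1}$ of $M$ with two properties: $L_1$ contains every $x$ with $\mathsf{Val}(j,x)\in D$ for some $j$, and every $k$-tuple over $L_p$ has witnesses for $\theta$ in $L_{p+1}$. Take a standard $S$ whose content consists of:

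- $\mathsf{Map}(j,\iota(x))$ for $\mathsf{Val}(j,x)\in D$;
- $\mathsf{Node}(t_p,\iota(x),x)$ for $p\le n$ and $x\in L_p$;
- $P(\iota(\vec x))$ for each atom $P(\vec x)$ of $M'$ over $L_{n+1}$.

All arguments are urelements, so such an $S$ exists. Conditions (a), (d) and (e) follow from $\alpha_2(D)$. Condition (b) follows from the choice of $\iota$, and (c) from $L_1\neq\emptyset$.

For (f), let $t=t_p$. If no $s_l$ satisfies $t\le s_l$, then all $s_l<t$ and $x_1,\dots,x_k\in L_{p-1}$. Their witnesses in $L_p$ give the required nodes. Indeed, on tuples over $L_{n+1}$, a literal holds in $M'$ iff its replacement holds in $K^+$. ∎

### Proof of Lemma 7

To *witness* a positive formula that is true in $N$, we descend through it. We choose one true disjunct in each disjunction and one suitable value for each existential quantifier. We then add the resulting elements and atoms to the structure under construction.

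Let $J_0$ consist of the image of $F$, one index, and witnesses for the formulas of item 3 that hold in $N$. Its size is bounded in terms of $F$. Let $V$ be its domain.

We extend $J_0$ step by step. At each stage, the *pool* is the set of $\Gamma$-atoms $a$ such that some atom $a\in W$ or $\mathsf{Add}(W,a,W')$ is present. We repeat two operations as long as possible.

- *Copy.* If $a$ is in the pool, $W$ belongs to $V$, and $a\in W$ holds in $N$, add this atom.
- *Expand.* If a $\beta$-flag $X_\chi(W,\vec y)$ and a matching atom $A(\vec x)\in W$ are present, and this pair has not been treated, witness $\psi^\circ$. This formula holds in $N$ by (11).

Finally, we obtain $J$ by adding all $\mathsf{Idx}$-, $<$- and $\mathsf{Ur}$-atoms of $N$ over the elements collected.

*Correctness.* Items 1 and 3 are immediate, as are rules (1), (2), (3) and (11). The variables $D$ and $S$ are not quantified inside $\beta_r$, so their values in $\beta$-flags stay in $V$. Hence only elements of $V$ have a non-empty content in $J$. By the copy operation, this content is their content in $N$ intersected with the pool. All $\mathsf{Add}$-atoms of $J$ come from $F$, and their labels are in the pool. So (4) transfers from $N$ to $J$.

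*Size.* Each $\beta$-flag descends from a flag of $J_0$ by a chain of expansions, each of which enters one more bounded quantifier. We fix the chain that first produced it. The *history* of an expansion consists of the initial flag and the sequence of pool atoms used along this chain, including its own. Histories have bounded length, and an expansion is determined by its history and its occurrence $\chi$.

We rank the pool atoms:

- request atoms have rank $0$;
- $\mathsf{Node}(t,i,x)$ has rank $1+|\{u\in V\mid u<t\}|$, with $<$ taken in $N$;
- $\mathsf{Map}$-atoms and $\Sigma^+$-atoms have rank $|V|+2$.

We claim that every pool atom contributed by an expansion has a greater rank than all pool atoms in its history. This follows by inspecting $\beta_1$ and $\beta_2$:

1. No expansion contributes a request atom, so all request atoms of the pool come from $F$.
2. An expansion with a $\mathsf{Map}$- or $\Sigma^+$-atom in its history contributes nothing to the pool.
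3. A contributed $\mathsf{Node}$-atom comes from (c), (d) or (f). Its first argument $t$ comes from a $\mathsf{Tick}$-atom of the pool or from a flag of $J_0$. So the first argument of every $\mathsf{Node}$-atom of the pool is in $V$.
4. If such an atom is contributed with some $\mathsf{Node}(s_l,i_l,x_l)$ in the history, then it comes from the last disjunct of $\eta$. Hence $s_l<t$. As $s_l\in V$, the rank increases.

Suppose that the number of pool atoms of rank below $\rho$ is bounded in terms of $F$. Then so is the number of expansions whose histories use only these atoms. By the claim, so is the number of pool atoms of rank $\rho$. There are at most $|V|+3$ ranks. Hence the pool, the number of expansions and the size of $J$ are bounded independently of $N$ and $g$. ∎

### Proof of Theorem 8

Let $M$ be a model of $\varphi$. Add one new index for each element of $M$, order these linearly, and add a further least index. Declare all elements to be urelements. This structure has no flags, so Lemma 6 extends it to a model $\widehat M$ of $\mathit{cd}(\varphi)$ with the same $\Sigma$-atoms as $M$. The $\Sigma$-reduct of $\widehat M$ maps back to $M$, by sending the new elements anywhere.

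*Item 1.* If a model $M$ of $\langle\varphi,F\rangle$ falsifies $Q$, then so does $\widehat M$. Conversely, suppose that $\langle\varphi,F\rangle\models Q$, and let $N$ be a model of $\langle\mathit{cd}(\varphi),F\rangle$. Then $Q$ holds in a finite part of the model given by Lemma 5, and hence in $N$.

*Item 2, "if".* Let $b$ be a bound for $\langle\mathit{cd}(\varphi),F\rangle$, and let $M$ be a model of $\langle\varphi,F\rangle$. Some model $N$ with at most $b$ elements maps to $\widehat M$. By Lemma 5, a model of $\langle\varphi,F\rangle$ with fewer than $b$ elements maps to $N$, and hence to $M$.

For the remaining parts we use the following claim.

> Let $G$ be a factbase over $\Sigma$ such that $\langle\varphi,G\rangle$ has bound $b$, and let $N$ be a model of $\langle\mathit{cd}(\varphi),G\rangle$. Then there are a model $M$ of $\langle\varphi,G\rangle$ and a homomorphism $h$ from $M$ into the urelements of $N$, such that $|M|\le b$ and $N$ has more than $|M|$ indices.

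If $N$ has at most $b$ indices, use the last sentence of Lemma 5. Otherwise, take a model with at most $b$ elements that maps to the model given by Lemma 5; it then maps to $N$. In both cases, active elements are mapped to urelements by (2). The other elements interpret no constant, and we redirect them to an index. This proves the claim.

*Item 3.* Let $N$ be a model of $\langle\mathit{cd}(\varphi),F'\rangle$, with a homomorphism $g$ from $F'$, and let $J$ be given by Lemma 7. View the $\Sigma$-atoms of $J$ as a factbase $G$ whose constants are the active elements of $J$, each denoting itself in $N$. The size of $J$ is bounded, so only finitely many $G$ arise up to renaming. As $\varphi$ is finitary, they have a common bound $b$.

Take $M$ and $h$ from the claim. Since $h$ preserves constants, distinct constants of $G$ denote distinct elements of $M$. We may therefore assume that $M$ and $J$ share exactly the active elements of $J$.

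Let $K$ be the union of $J$ and $M$, with all elements of $M$ declared urelements. While $K$ has at most $|M|$ indices, add a new copy of an index of $N$ that is not yet represented among them. The copy is an index and an urelement, ordered as in $N$. By the claim, $N$ has enough indices for this.

The structure $K$ has bounded size and meets the hypotheses of Lemma 6. It maps to $N$ by the identity on $J$, by $h$ on $M$, and by sending copies to their originals. Hence $K^+$ has bounded size, satisfies $F'$ and (1)–(11), and maps to $N$ by a homomorphism that fixes $J$.

It remains to check (12) when $D$ occurs in an $\alpha$-flag of $K$. Then $D=g(t)$ for a term $t$ of $F'$. If $\alpha_r^\circ(D)$ holds in $K^+$, then it holds in $N$. So $\exists S.\,\beta_r^\circ(D,S)$ holds in $N$, hence in $J$ by Lemma 7, and hence in $K^+$.

*Item 2, "only if".* Apply the claim with $G=F$, and build $K$ in the same way from $M$ alone. As $K$ has no flags, $K^+$ is a model of $\langle\mathit{cd}(\varphi),F\rangle$ of bounded size that maps to $N$. ∎

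## B Proofs of Section 4

### Proof of Lemma 10

In a product, an induction on the positive formula $\psi$ shows that $Y\Vdash\psi(\vec a)$ iff $M_\omega\models\psi(\vec a(\omega))$ for all $\omega\in Y$. For $\vee$, split $Y$ according to the disjunct that holds. For $\exists$, choose witnesses in the factors in $Y$ and arbitrary elements in the others. This gives (B6), and (B1)–(B5) are immediate. The family may be empty, in which case there is one condition and one object.

In a model $N$ of $\mathit{bd}(\mathcal T)$, the conditions forcing a given positive formula include $0$ and are downward closed. For atoms this is (B4), and the rest is an induction. For $\exists$, we use that an object exists. For $\vee$, we use that $p\le q\vee q'$ implies $p=(p\wedge q)\vee(p\wedge q')$.

Consider the structure on the objects defined by $\mathfrak u$, with $=$ read as an ordinary predicate. A second induction shows that a positive formula holds in it iff some $p\in\mathfrak u$ forces it:

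- for $\bot$, we use $0\notin\mathfrak u$;
- for $\wedge$, we use downward closure and the closure of $\mathfrak u$ under meets;
- for $\vee$, we use that $\mathfrak u$ is prime, and conversely that $p=p\vee0$;
- the other cases are immediate.

By (B6), this structure satisfies $\mathcal T$, including the equality axioms. So the quotient $N_{\mathfrak u}$ is well defined, satisfies the same positive formulas, and is a model of $\mathcal T$. ∎

### Proof of Theorem 11

We use two facts about a model $N$ of $\mathit{bd}(\mathcal T)$.

*Covering.* Suppose that a set of conditions meets every ultrafilter. Then it generates an improper ideal, so finitely many of its members have join $1$. By shrinking them, we obtain pairwise disjoint conditions $p_1,\dots,p_n$ with join $1$, each below a member of the set. If the algebra is trivial, we allow $n=0$.

*Gluing.* For such $p_1,\dots,p_n$ and objects $x_1,\dots,x_n$, there is an object $z$ with $p_l\Vdash z=x_l$ for all $l$. Start from any object $z_0$. By (B5), choose $z_l$ with $p_l\Vdash z_l=x_l$ and $\neg p_l\Vdash z_l=z_{l-1}$. Then $z=z_n$ works, by (B4) and the equality axioms.

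*Item 1.* For a model $M$ of $\langle\mathcal T,F\rangle$, let $\Pi(M)$ be the product with the single factor $M$. It is a model of $\langle\mathit{bd}(\mathcal T),F\rangle$ with the same $\Sigma$-atoms as $M$. This gives one direction.

Conversely, suppose that $\langle\mathcal T,F\rangle\models Q$, and let $N$ be a model of $\langle\mathit{bd}(\mathcal T),F\rangle$. By (B3) and Lemma 10, every stalk is a model of $\langle\mathcal T,F\rangle$. So every ultrafilter contains a condition that forces $Q$. Cover $1$ by such conditions and, for each variable of $Q$, glue its witnesses. Each $p_l$ forces every atom of $Q$ at the glued tuple. By (B4) so does $1$, and $N\models Q$ by (B3).

*Item 2, "if".* Let $U$ be a finite universal model of $\langle\mathit{bd}(\mathcal T),F\rangle$, and let $M$ be a model of $\langle\mathcal T,F\rangle$. Take a homomorphism from $U$ to $\Pi(M)$. The conditions that it sends to $1$ form an ultrafilter $\mathfrak u$, and it induces a homomorphism from $U_{\mathfrak u}$ to $M$. So $|U|$ is a bound for $\langle\mathcal T,F\rangle$.

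*Item 2, "only if", and item 3.* Let $F$ be a factbase over $\Sigma$ (for item 2) or over all predicates of $\mathit{bd}(\mathcal T)$ (for item 3). Let $C$ be the set of its terms that occur in a condition position. We may assume that they are constants: if variables are replaced by fresh constants, a finite universal model of the new KB is also one of the original KB.

A *valuation* is a map $v\colon C\to\{0,1\}$ that satisfies the Boolean atoms of $F$ in the two-element algebra. For each valuation, let $F_v$ be the extended factbase consisting of:

- the $\Sigma$-atoms of $F$;
- the atoms $P(\vec t\,)$ such that $c\Vdash P(\vec t\,)$ is in $F$ for some $c$ with $v(c)=1$;
- the equality $t=t$ for each term $t$ that occurs in an object position.

If $F$ is over $\Sigma$, there is a single valuation, and $F_v$ is equivalent to $F$. So in both cases each $\langle\mathcal T,F_v\rangle$ has a finite universal model set $\mathcal U_v$.

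Let $\Omega=\{(v,U)\mid v\text{ a valuation},\ U\in\mathcal U_v\}$, and take the product whose factor at $(v,U)$ is $U$. For each constant $c$ of $F$, add a new element that interprets $c$:

- if $c\in C$, it behaves in condition positions as a duplicate of $\{(v,U)\mid v(c)=1\}$;
- if $c$ occurs in an object position, it behaves in object positions as a duplicate of $(c^U)_{(v,U)\in\Omega}$.

Call this finite structure $\Pi$. It satisfies $\mathit{bd}(\mathcal T)$ by Lemma 10, since the rules contain no equality and each of their variables has a single sort. It satisfies $F$: map the variables componentwise, using a homomorphism from $F_v$ to $U$ in the factor $(v,U)$.

To show that $\Pi$ is universal, let $N$ be a model of $\langle\mathit{bd}(\mathcal T),F\rangle$ and $\mathfrak u$ an ultrafilter of its algebra. Set $v(c)=1$ iff $c^N\in\mathfrak u$. Then $v$ is a valuation and $N_{\mathfrak u}$ is a model of $\langle\mathcal T,F_v\rangle$. Choose $U\in\mathcal U_v$ with a homomorphism to $N_{\mathfrak u}$, and lift it to a map $h$ into the objects of $N$. As $U$ is finite, a single $p\in\mathfrak u$ has the following properties:

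- $p$ forces the $h$-image of every atom of $U$;
- $p\Vdash c^N=h(c^U)$ for each constant $c$ that occurs in an object position;
- for each $c\in C$, we have $p\le c^N$ if $v(c)=1$, and $p\le\neg c^N$ otherwise.

These properties pass to smaller conditions. Covering therefore gives disjoint $p_1,\dots,p_n$ with join $1$, with associated pairs $\omega_l\in\Omega$ and maps $h_l$. We define a map from $\Pi$ to $N$:

- a condition $Y$ goes to a representative of $\bigvee\{p_l\mid\omega_l\in Y\}$;
- an object $a$ goes to an object $z$ with $p_l\Vdash z=h_l(a(\omega_l))$ for all $l$, obtained by gluing;
- the element added for a constant $c$ goes to $c^N$.

By the last two properties of the $p_l$, the element $c^N$ meets the requirement for the condition and for the object that $c$ duplicates.

The map preserves sorts. It preserves the Boolean predicates because the $p_l$ partition $1$. Suppose that $Y\Vdash P(\vec a)$ holds in $\Pi$. By the equality axioms, each $p_l$ with $\omega_l\in Y$ forces $P$ at the image of $\vec a$. By (B4), so does the image of $Y$. Finally, $\Sigma$-atoms are preserved by (B3). Hence the map is a homomorphism, and $\Pi$ is a finite universal model. ∎
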